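# Small test sets for local solutions in linear bilevel programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

Campêlo and Scheimberg proved that a feasible point of a linear bilevel program is a (strict) local solution exactly when it forms a (primal strict) equilibrium point with every vertex of the follower's dual optimal face. We show that $\beta=\binom{n_2+\sigma+1}{n_2}$ of these vertices suffice, where $n_2$ is the number of follower variables and $\sigma$ is the degree of degeneracy of the point. The bound involves neither the number of constraints nor the number of leader variables, and the same vertices serve all linear objectives of the leader. It is best possible up to the factor $2^{1+\min\{n_2,\sigma+1\}}$, which is constant when either parameter is fixed. Local optimality can be decided with at most $2\min\{(n_2+1)^{\sigma+1},(\sigma+2)^{n_2}\}$ linear programs. Under the Strong Exponential Time Hypothesis, neither exponent can be reduced by a constant factor. The test yields a finite local algorithm that needs no nondegeneracy assumption.

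**Keywords:** Bilevel linear programming, local optimality, degeneracy, equilibrium points, representative families.

## 1 Introduction

We study the local solutions of the problem

$$\begin{array}{lll} \text{(LBP)} & \max_{x,y} & f_1(x,y)=c_1^Tx+c_2^Ty\\ & \text{s.t.} & x\ge0,\quad y\in\arg\max_{y'}\{b^Ty' : A_1x+A_2y'\le a,\ y'\ge0\},\end{array}$$

with $x\in\mathbb R^{n_1}$, $y\in\mathbb R^{n_2}$ and $a\in\mathbb R^m$. Both recognizing a local solution (Ref. 1) and finding one (Ref. 2) are NP-hard.

Campêlo and Scheimberg (Ref. 3, Theorems 3.1 and 3.4) characterized these solutions through the follower's multipliers. A feasible point is locally optimal if, and only if, it passes an equilibrium test with every vertex of the follower's dual optimal face. Each test is a linear program, but the face may have $(m/n_2)^{n_2}$ vertices. At a nondegenerate vertex of the constraint region they avoid the enumeration and examine at most $n_2+1$ multipliers (Ref. 3, Theorem 4.3). Their local algorithm assumes nondegeneracy throughout.

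Dempe and Dutta (Ref. 4) extended the characterization to convex followers. They use all multipliers under Slater's condition, and all vertices if a constant rank condition also holds. Benko and Mehlitz (Ref. 5) treat general implicit variables, again quantifying over all their values. On the algorithmic side, LBP is polynomially solvable for fixed $n_2$, with a degree that grows with $n_2$ (Refs. 6, 7). A local solution can be found in polynomial time when $n_1=1$ (Ref. 8). Parameterized complexity is studied in Ref. 9 for LBP and in Ref. 10 for stationarity of piecewise affine functions.

Our purpose is to determine how many vertices the characterization really needs at an arbitrary feasible point. Let $\sigma$ be the number of active constraints minus the rank of their gradients with respect to $(x,y)$, and put

$$\beta=\binom{n_2+\sigma+1}{n_2}.$$

We prove that $\beta$ vertices always suffice, however large $m$ and $n_1$ are. We also prove that, for all $n_2\ge1$ and $\sigma\ge0$, some instances require more than $2^{-1-\min\{n_2,\sigma+1\}}\beta$ vertices if the same vertices are to serve every objective. The worst-case number is therefore $\Theta(n_2^{\sigma+1})$ for fixed $\sigma$ and $\Theta(\sigma^{n_2})$ for fixed $n_2$. The upper bound is constructive and makes the recognition of local solutions fixed-parameter tractable in $n_2+\sigma$.

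The combinatorial tools are borrowed. We use Monien's representative families and their search tree (Ref. 11), Frankl's skew form (Ref. 12) of the set-pair inequality of Bollobás (Ref. 13), and Katona's permutation argument (Ref. 14). The reductions from satisfiability group the variables as in Ref. 15. What we add is the link between these tools and the characterization of Ref. 3, together with bilevel programs that nearly attain the resulting bounds.

Section 2 fixes the notation. Section 3 proves the reduced characterization, a randomized version and an extension to quadratic followers. Section 4 gives the lower bounds on the number of equilibrium points. Section 5 deals with the local algorithm and the cost of its optimality test.

## 2 Preliminaries

We keep the notation of Ref. 3. Let $w$ be the vector of slacks, $z=(x,y,w)\in\mathbb R^n$, $c=(c_1,c_2,0)$, $A=[A_1\ A_2\ I_m]$ and $B=[0\ \ {-I_{n_2}}\ \ A_2^T]$. Put

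$$Z=\{z\ge0:Az=a\},\qquad S=\{s=(0,v,u)\ge0:Bs=b\},$$
$$Z(s)=\{z\in Z:s^Tz=0\},\qquad S(z)=\{s\in S:s^Tz=0\}.$$

The subscript $v$ indicates the vertex set of a polyhedron, and $\mathbf 1$ is a vector of ones. Since $B$ has $n_2$ rows, every vertex of $S$ has at most $n_2$ nonzero components. The KKT reformulation of LBP and its penalization are

$$(P)\quad\max\{c^Tz:z\in Z,\ s\in S(z)\},\qquad P(M)\quad\max\{c^Tz-Ms^Tz:z\in Z,\ s\in S\}.$$

By linear programming duality, the feasible set of LBP is $\bigcup_{s\in S_v}Z(s)$.

A pair in $Z\times S$ is an *equilibrium point* if, for all large $M$, each of its two parts is optimal in $P(M)$ when the other is fixed. It is *primal strict* if, moreover, the optimal $z$ is unique. By Theorem 4.1 of Ref. 3, $(\bar z,s)$ is an equilibrium point exactly when $\bar z$ maximizes $c^Tz$ over $Z(s)$. It is primal strict exactly when this maximizer is unique, because any increase of an exact penalty parameter forces all maximizers into $Z(s)$.

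From now on $\bar z$ is feasible to LBP, but need not be a vertex of $Z$. Let $\mathcal P=\{i:\bar z_i>0\}$ and $\mathcal N=\{i:\bar z_i=0\}$. The *degree of degeneracy* of $\bar z$ is

$$\sigma=\operatorname{rank}A-\operatorname{rank}A_{\mathcal P}=m-\operatorname{rank}A_{\mathcal P},$$

where $A_{\mathcal P}$ consists of the columns indexed by $\mathcal P$. This agrees with the description in Section 1, sign constraints included. At a vertex, $\sigma$ is the number of basic variables equal to zero.

We will use the following result.

**Proposition 2.1** (Ref. 12) *Let $X_1,\dots,X_t$ and $Y_1,\dots,Y_t$ be sets with $|X_j|\le\ell$, $|Y_j|\le k$ and $X_j\cap Y_j=\emptyset$ for all $j$. If $X_i\cap Y_j\ne\emptyset$ whenever $i<j$, then $t\le\binom{k+\ell}{\ell}$.*

## 3 Local Optimality

**Definition 3.1** *A nonempty set $T\subseteq S_v(\bar z)$ is a **test set** at $\bar z$ if, for every $(c_1,c_2)$, the point $\bar z$ is a local solution of LBP exactly when $(\bar z,s)$ is an equilibrium point for all $s\in T$.*

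Theorem 3.4 of Ref. 3 shows that $S_v(\bar z)$ is a test set. To describe all test sets, define

$$C=\{d:Ad=0,\ d_{\mathcal N}\ge0\},\qquad L=\{d:Ad=0,\ d_{\mathcal N}=0\},\qquad D(d)=\{i\in\mathcal N:d_i>0\}.$$

A direction $d\in C$ is *elementary* if $D(d)$ is inclusion-minimal among the nonempty sets of this form. A multiplier $s\in S(\bar z)$ *covers* $d$ if it vanishes on $D(d)$, that is, if $s^Td=0$. We call $d$ *admissible* if some multiplier covers it. In that case some vertex covers it, since $\{s\in S(\bar z):s^Td=0\}$ is a nonempty face of $S$.

**Lemma 3.1** *Every elementary direction $d$ satisfies $|D(d)|\le\sigma+1$. Every $d\in C$ is the sum of a vector of $L$ and finitely many elementary directions $d'$ with $D(d')\subseteq D(d)$.*

**Proof:** The map $d\mapsto d_{\mathcal N}$ on $\ker A$ has kernel $L$. Its image therefore has dimension

$$(n-\operatorname{rank}A)-(|\mathcal P|-\operatorname{rank}A_{\mathcal P})=|\mathcal N|-\sigma,$$

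and equals $\ker H$ for a matrix $H$ with $\sigma$ rows. The image of $C$ is the pointed cone

$$C_{\mathcal N}=\{\xi\ge0:H\xi=0\}.$$

The extreme rays of this cone are generated by its nonzero vectors of minimal support, which are the images of the elementary directions. The columns of $H$ on such a support have a one-dimensional kernel, so there are at most $\sigma+1$ of them. Finally, $d_{\mathcal N}$ is a sum of vectors on extreme rays, and nonnegativity keeps their supports inside $D(d)$. Lifting these vectors to $C$ gives the decomposition. ∎

**Proposition 3.1** *A nonempty set $T\subseteq S_v(\bar z)$ is a test set if, and only if, every admissible elementary direction is covered by a member of $T$. In that case, $\bar z$ is a strict local solution if, and only if, $(\bar z,s)$ is a primal strict equilibrium point for all $s\in T$.*

**Proof:** For $s\in S(\bar z)$, the cone of feasible directions of $Z(s)$ at $\bar z$ is $\{d\in C:s^Td=0\}$. By Lemma 3.1, it is generated by $L$ and the elementary directions covered by $s$. Thus $(\bar z,s)$ is an equilibrium point exactly when

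$$c^Td\le0\quad\text{for all } d\in L\setminus\{0\}\text{ and all elementary } d \text{ covered by } s. \tag{1}$$

It is primal strict exactly when all these inequalities are strict, which forces $L=\{0\}$.

The finitely many sets $Z(s)$, $s\in S_v$, are closed and convex. Near $\bar z$, the feasible set is the union of those that contain $\bar z$. Hence $\bar z$ is a local solution exactly when

$$c^Td\le0\quad\text{for all } d\in L\setminus\{0\}\text{ and all admissible elementary } d, \tag{2}$$

and a strict one exactly when these inequalities are strict. If $T$ covers all admissible elementary directions, the conditions (1) for $s\in T$ together amount to (2), in both versions.

Conversely, suppose that no member of $T$ covers the admissible elementary direction $\hat d$. After scaling, $\hat d_{\mathcal N}$ is a vertex of the polytope $\{\xi\in C_{\mathcal N}:\mathbf 1^T\xi=1\}$. Some linear function of $\xi$ is positive at this vertex and negative at all the others. Apply this function to $z_{\mathcal N}$ and eliminate $w$ through $Az=a$. Up to a constant, the result is an objective $c_1^Tx+c_2^Ty$. It satisfies (1) for every $s\in T$ and violates (2). So $T$ is not a test set. ∎

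It is therefore enough to reproduce those zero patterns of multipliers that involve at most $\sigma+1$ indices. The next procedure does so without listing any direction.

**Procedure 1** (with depth $k\ge1$)

0. Set $T=\emptyset$. Start a list whose only entry is the empty index set.
1. If the list is exhausted, return $T$. Otherwise, remove a set $D$ from it.
2. If some member of $T$ vanishes on $D$, call it $s$ and go to step 3. Otherwise, consider the face $\{s\in S(\bar z):s_D=0\}$. If it is empty, go to step 1. If not, compute one of its vertices $s$ and add it to $T$.
3. If $|D|<k$, append $D\cup\{i\}$ to the list for each $i$ with $s_i>0$. Go to step 1.

**Lemma 3.2** *Procedure 1 processes at most $(n_2+1)^k$ sets and returns $T\subseteq S_v(\bar z)$ with $1\le|T|\le\binom{n_2+k}{n_2}$. If $|D^*|\le k$ and some element of $S(\bar z)$ vanishes on $D^*$, then some member of $T$ vanishes on $D^*$.*

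**Proof:** Each processed set has at most $n_2$ successors, each larger by one index. The number of processed sets is thus at most $\sum_{j=0}^kn_2^j\le(n_2+1)^k$. The first of them puts a vertex in $T$.

Let $s^1,\dots,s^t$ be the members of $T$ in order of insertion, and let $D_j$ be the set for which $s^j$ was inserted. Then $\operatorname{supp}s^j\cap D_j=\emptyset$. For $i<j$ we have $\operatorname{supp}s^i\cap D_j\ne\emptyset$, since otherwise no insertion would have occurred at $D_j$. Proposition 2.1 gives the bound on $t$.

Given $D^*$, take a processed set $D\subseteq D^*$ of largest size. Its face is nonempty, so step 2 selects some $s\in T$ with $s_D=0$. If $s_i>0$ for some $i\in D^*$, then $i\notin D$ and $|D|<k$. The larger set $D\cup\{i\}\subseteq D^*$ would then be processed, a contradiction. Hence $s$ vanishes on $D^*$. ∎

We can now state the main result.

**Theorem 3.1** *Let $\bar z$ be feasible to LBP with degree of degeneracy $\sigma$. Procedure 1 with depth $\sigma+1$ returns a set $T\subseteq S_v(\bar z)$, independent of $(c_1,c_2)$, such that*

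$$|T|\le\beta=\binom{n_2+\sigma+1}{n_2}.$$

*The point $\bar z$ is a (strict) local solution of LBP if, and only if, $(\bar z,s)$ is a (primal strict) equilibrium point for all $s\in T$.*

**Proof:** Let $d$ be admissible and elementary. Then $|D(d)|\le\sigma+1$ by Lemma 3.1, so a member of $T$ covers $d$ by Lemma 3.2. Proposition 3.1 gives both equivalences, and Lemma 3.2 gives the size bound. ∎

**Remark 3.1** The proof uses no relation between $A$ and $B$. It therefore allows linear constraints in the first level: append their rows and slacks to $Z$, and fix the corresponding components of $s$ at zero. The nonstrict statement also applies to a differentiable concave objective of the leader, with $c$ replaced by its gradient at $\bar z$.

A single multiplier already detects nonoptimality with probability at least $1/\beta$ if it is drawn suitably. Randomized branch selection for programs with complementarity constraints is studied in Ref. 16. The feature of the next bound is its independence of $m$ and $n_1$.

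**Theorem 3.2** *Order the indices uniformly at random, and let $s$ be the lexicographically smallest point of $S(\bar z)$ in this order. If $\bar z$ is not a (strict) local solution, then $(\bar z,s)$ fails to be a (primal strict) equilibrium point with probability at least $1/\beta$.*

*If the follower's problem separates into blocks with at most $\ell$ variables each, the probability is also at least $(\ell+1)^{-(\sigma+1)}$, whatever the number of blocks.*

**Proof:** Successive minimization of the nonnegative coordinates passes through faces of $S(\bar z)$ and ends at a vertex. So $s$ is well defined and computable in polynomial time for rational data.

Let $d$ violate (2), or its strict version. If $d\in L$, every multiplier fails the test. Otherwise $d$ is elementary and is covered by a vertex $s^*$. The sets $D(d)$ and $X=\operatorname{supp}s^*$ are disjoint. All of $D(d)$ precedes all of $X$ with probability

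$$\binom{|D(d)|+|X|}{|X|}^{-1}\ge\frac1\beta .$$

In this event $s^*$ vanishes on an initial segment of the order that contains $D(d)$. By lexicographic minimality, so does $s$. Hence $s$ covers $d$ and fails the test.

In the separable case, $S(\bar z)$ is a product and $s$ is obtained block by block. The orders induced on the blocks are independent. If block $j$ contains $k_j$ indices of $D(d)$, the same argument shows that $s$ vanishes on them with probability at least $\binom{k_j+\ell}{\ell}^{-1}\ge(\ell+1)^{-k_j}$. Since $\sum_jk_j\le\sigma+1$, multiplication gives the claim. ∎

The vertex criterion of Ref. 4 admits a similar reduction for quadratic followers. Suppose that the follower maximizes $b^Ty+y^TQ_1x+\frac12y^TQ_2y$ over the same constraints, with $Q_2$ symmetric and negative semidefinite. Put $Q=[Q_1\ Q_2\ 0]$ and $\rho=\operatorname{rank}Q\le n_2$. In the definitions of $S(z)$ and $(P)$, replace $Bs=b$ by $Bs=b+Qz$.

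**Theorem 3.3** *For such a follower, let $\bar z$ be feasible and let $T$ be returned by Procedure 1 with depth $k=\sigma+\rho+1$. Then $|T|\le\binom{n_2+\sigma+\rho+1}{n_2}$. Moreover, $\bar z$ is a local solution of the bilevel problem if, and only if, $(\bar z,s)$ is a local solution of $(P)$ for all $s\in T$.*

**Proof:** Lemma 3.2 applies unchanged. Necessity is immediate, because the feasible set of $(P)$ projects onto the bilevel feasible set.

For an index set $J$, let $F_J$ consist of the points $z\in Z$ with $\operatorname{supp}z\subseteq J$ for which some $s=(0,v,u)\ge0$ satisfies $Bs=b+Qz$ and $s_J=0$. The bilevel feasible set is the union of these finitely many polyhedra. If $\bar z$ is not a local solution, there are thus $J$ and $d$ with $\bar z,\bar z+d\in F_J$ and $c^Td>0$. The pair $(d,1)$ lies in the cone

$$\{(d',t):Ad'=0,\ Qd'=tQd,\ d'_{\mathcal N}\ge0,\ t\ge0\}.$$

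The matrix of these equations has rank at most $m+\rho$, and its columns indexed by $\mathcal P$ have rank at least $m-\sigma$. The proof of Lemma 3.1 uses only the difference of these two ranks. Decomposing $(d,1)$ as in that lemma, we obtain a summand $(d',t)$ with

$$c^Td'>0,\qquad D(d')\subseteq D(d)\subseteq J,\qquad |D(d')|\le k.$$

Scale it so that $t\le1$ and $z'=\bar z+d'\in Z$. Since $Qz'=Q(\bar z+td)$ and $\bar z+td\in F_J$, there is $s'\in S(z')$ with $s'_J=0$. Since $\bar z\in F_J$, some element of $S(\bar z)$ vanishes on $D(d')$. By Lemma 3.2, so does some $s\in T$.

Both $s$ and $s'$ vanish on $\mathcal P\cup D(d')$, which contains the supports of $\bar z$ and $z'$. The segment from $(\bar z,s)$ to $(z',s')$ is therefore feasible to $(P)$, and the objective increases along it. Hence $(\bar z,s)$ is not a local solution of $(P)$. ∎

## 4 The number of equilibrium points

We return to linear followers. For $n_2\ge1$ and $\sigma\ge0$, let $\tau(n_2,\sigma)$ be the largest size of a smallest test set, taken over all instances and feasible points with these parameters. Theorem 3.1 gives $\tau\le\beta$.

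The lower bounds come from cyclic polytopes. For $0\le e<p$, put

$$V(e,p)=\binom{p-e+\lfloor e/2\rfloor}{p-e}+\binom{p-e+\lceil e/2\rceil-1}{p-e}.$$

For $e\ge2$, the polar of the $e$-dimensional cyclic polytope with $p$ vertices is simple, with $p$ facets and $V(e,p)$ vertices (Ref. 17). Also, $V(0,p)=1$ and $V(1,p)=2$.

**Lemma 4.1** *Let $1\le q\le p$ and $N=V(q-1,p)$. There is $G\in\mathbb R^{p\times q}$ of rank $q$ such that the cone $K=\{\eta:G\eta\ge0\}$ has $N$ extreme rays. They have generators $r^1,\dots,r^N$ such that $\mathbf 1^TGr^j=1$ and $Gr^j$ has exactly $q-1$ zero components. Moreover, there are vectors $\pi^j\ge0$ with*

$$(\pi^j)^TGr^j=0,\qquad(\pi^j)^TGr^i\ge2\quad(i\ne j). \tag{3}$$

**Proof:** For $q\ge3$, take the cone over the polar cyclic polytope of dimension $q-1$. For $q\le2$, let $G$ consist of $I_q$ and $p-q$ rows of ones. In either case, the zero sets of distinct vectors $Gr^j$ are different and have the same size. A large multiple of the indicator vector of the zero set of $Gr^j$ therefore satisfies (3). ∎

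We use this cone once for the directions and once for the multipliers.

**Theorem 4.1** *For all $n_2\ge1$ and $\sigma\ge0$,*

$$\frac{\beta}{2^{1+\min\{n_2,\sigma+1\}}}<\max\{V(n_2-1,n_2+\sigma),\ V(\sigma,n_2+\sigma)\}\le\tau(n_2,\sigma)\le\beta .$$

**Proof:** Put $p=n_2+\sigma$ and write $\eta=y-\mathbf 1$.

*First construction.* Apply Lemma 4.1 with $q=n_2$. Put $h=G^T\mathbf 1$ and $g^j=G^T\pi^j-h$. Then

$$h^Tr^j=1,\qquad (g^j)^Tr^j=-1,\qquad (g^j)^Tr^i\ge1\quad(i\ne j).$$

There are $N$ leader variables, and the follower solves

$$\max_{y\ge0}\{-h^T\eta:\ G\eta\ge0,\ \ (g^j)^T\eta\le x_j-1\ \ (j=1,\dots,N)\}.$$

Let $\bar z$ be given by $x=\mathbf 1$, $y=\mathbf 1$ and $w=0$. The columns of $x$ and $y$ are independent, so the degree of degeneracy is $(p+N)-(N+n_2)=\sigma$. The multipliers at $\bar z$ are the pairs $(\pi,\lambda)\ge0$ with

$$G^T\pi=h+\sum_l\lambda_lg^l.$$

They include $(\pi^j,e_j)$ for each $j$, where $e_j$ is a unit vector. In particular, $\bar z$ is feasible.

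Let $d^j$ change $y$ by $r^j$ and each $x_l$ by $(g^l)^Tr^j$. Its slack part $(Gr^j,0)$ generates an extreme ray of $C_{\mathcal N}=GK\times\mathbb R^N_+$. So $d^j$ is elementary, and $(\pi^j,e_j)$ covers it. For any multiplier and any $i\ne j$,

$$\pi^TG(r^i+r^j)=2+\sum_l\lambda_l(g^l)^T(r^i+r^j)\ge2 .$$

Thus no multiplier covers two of these directions. By Proposition 3.1, every test set has at least $N=V(n_2-1,p)$ members.

*Second construction.* Apply Lemma 4.1 with $q=\sigma+1$. The affine space $\{u\in\operatorname{range}G:\mathbf 1^Tu=1\}$ has dimension $\sigma$. Write it as $\{u:A_2^Tu=b\}$, with $A_2\in\mathbb R^{p\times n_2}$ of rank $n_2$. Its nonnegative part is the polytope with vertices $u^j=Gr^j$. Let the follower solve

$$\max_{y\ge0}\Big\{b^T\eta:\ A_2\eta\le\sum_{j=1}^Nx_j\pi^j\Big\},$$

and let $\bar z$ be given by $x=0$, $y=\mathbf 1$ and $w=0$. Its multipliers form the polytope just described, and its degree of degeneracy is $p-n_2=\sigma$.

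By (3), the direction $d^j=(e_j,0,\pi^j)\in C$ is covered by $u^j$ and by no other vertex. To see that it is elementary, let $d\in C$ satisfy $D(d)\subseteq D(d^j)$. Then $d=(te_j,\eta,t\pi^j-A_2\eta)$ for some $t$ and $\eta$, with $(A_2\eta)_i=0$ on the support of $u^j$. This support has $p-\sigma=n_2$ elements. The corresponding rows of $A_2$ are independent because $u^j$ is a vertex. Hence $\eta=0$ and $d=td^j$. By Proposition 3.1, every test set contains all $V(\sigma,p)$ vertices.

*Comparison with $\beta$.* Let $r=\min\{n_2,\sigma+1\}$, $q=\max\{n_2,\sigma+1\}$ and $t=\lfloor(q-1)/2\rfloor$. One of the two constructions gives $V(q-1,r+q-1)\ge\binom{r+t}{r}$. Since $q\le2t+2$,

$$\beta\Big/\binom{r+t}{r}=\prod_{i=1}^r\frac{q+i}{t+i}\le3\cdot2^{r-1}<2^{r+1}.\qquad∎$$

In the two boundary cases the lower bound is the exact value.

**Corollary 4.1** *We have $\tau(n_2,0)=n_2$ for $n_2\ge2$, and $\tau(1,\sigma)=\sigma+1$ for $\sigma\ge1$.*

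**Proof:** In both cases $\beta\ge3$. Since $V(e,e+1)=e+1$, Theorem 4.1 gives $\beta-1\le\tau\le\beta$. Suppose that a smallest test set has members $s^1,\dots,s^\beta$. By Proposition 3.1, each $s^j$ covers an elementary direction $d^j$ that no other member covers.

If $\sigma=0$, then $D(d^j)=\{i_j\}$ for distinct indices $i_j$. Let $E$ be their set. The support of $s^j$ contains $E\setminus\{i_j\}$, which has $n_2$ elements, and so equals it. The $n_2+1$ columns of $B_E$ then have rank $n_2$. The face of $S$ supported in $E$ has dimension at most one, yet it has $\beta\ge3$ vertices, which is impossible.

If $n_2=1$, then $\operatorname{supp}s^j=\{i_j\}$ for distinct indices $i_j$. Let $E$ be their set. By Lemma 3.1, $D(d^j)=E\setminus\{i_j\}$. The $\sigma+2$ columns of $H_E$ then have rank $\sigma$. The face of $C_{\mathcal N}$ supported in $E$ has dimension at most two, yet it has $\beta\ge3$ extreme rays, which is again impossible. ∎

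**Remark 4.1** We do not determine $\tau$ exactly when $n_2\ge2$ and $\sigma\ge1$. Theorem 4.1 fixes its order of growth when either parameter is bounded, but leaves an exponential gap when both grow proportionally.

## 5 A local algorithm

We first bound the cost of testing one point.

**Theorem 5.1** *Local optimality of a feasible point $\bar z$ of LBP can be decided by Gaussian elimination and at most*

$$2\min\{(n_2+1)^{\sigma+1},\ (\sigma+2)^{n_2}\}$$

*linear programs of polynomial size. If $\bar z$ is not a local solution, the test returns $s\in S_v(\bar z)$ such that $(\bar z,s)$ is not an equilibrium point.*

**Proof:** For the first bound, run Procedure 1 with depth $\sigma+1$ and maximize $c^Tz$ over $Z(s)$ for each $s\in T$. This takes at most two linear programs per processed set.

For the second bound, we exchange the roles of directions and multipliers. If $c$ is not orthogonal to $L$, return any vertex of $S(\bar z)$. Otherwise, $c^Td$ is a linear function of $\xi=d_{\mathcal N}$ on $C$. Starting from $E=\emptyset$, process index sets $E\subseteq\mathcal N$ as follows.

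- Maximize this function over $\{\xi\in C_{\mathcal N}:\mathbf 1^T\xi=1,\ \xi_E=0\}$. Discard $E$ if this polytope is empty or the maximum is nonpositive.
- Otherwise, an optimal vertex gives an elementary direction $d$ with $c^Td>0$. Look for a vertex of $S(\bar z)$ covering $d$, and return it if there is one.
- If there is none and $|E|<n_2$, process $E\cup\{i\}$ for each $i\in D(d)$.

By Lemma 3.1, at most $(\sigma+2)^{n_2}$ sets are processed, with at most two linear programs each. Any returned vertex violates (1).

Suppose that nothing is returned although (2) fails. Take an improving elementary direction $d^*$ and a vertex $s^*$ covering it. Let $E$ be a largest processed subset of $\operatorname{supp}s^*$. It is not discarded, because $d^*_E=0$. The direction $d$ found for $E$ is not covered by $s^*$, so there is $i\in D(d)\cap\operatorname{supp}s^*$. Then $i\notin E$ and $|E|<n_2$. Hence $E\cup\{i\}$ is processed, contrary to the choice of $E$. ∎

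Putting this test in place of the last step of the algorithm of Ref. 3 removes its nondegeneracy assumption.

**Algorithm 1**

0. If $Z$ or $S$ is empty, report infeasibility. Otherwise, choose $(x^0,y^0,w^0)\in Z$ and an optimal dual vertex $s$ of the follower's problem at $x^0$.
1. Maximize $c^Tz$ over $Z(s)$. If this program is unbounded, report that LBP is unbounded. Otherwise, let $\bar z$ be an optimal vertex.
2. Apply Theorem 5.1 at $\bar z$. If $\bar z$ is a local solution, stop. Otherwise, replace $s$ by the returned vertex and go to step 1.

**Proposition 5.1** *For every instance, Algorithm 1 ends after finitely many steps with a local solution or a correct report of infeasibility or unboundedness.*

**Proof:** If $Z$ or $S$ is empty, LBP is infeasible. Otherwise, the follower's problem at $x^0$ and its dual are both feasible. So the initial $s$ exists and $Z(s)\ne\emptyset$. Every $Z(s)$ lies in the feasible set of LBP, which justifies a report of unboundedness. Each later face $Z(s)$ contains the previous point and a strictly better one. No vertex of $S$ can therefore be used twice. ∎

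We claim no polynomial bound on the number of iterations. The cost of the test, however, is close to optimal under the Strong Exponential Time Hypothesis (SETH, Ref. 18). This hypothesis implies that, for no $\delta>0$, can satisfiability of CNF formulas in $\nu$ variables be decided in time $O^*(2^{(1-\delta)\nu})$. Here $O^*$ hides factors polynomial in the length of the formula.

We have not compared the next result with the full text of Ref. 9, and claim no priority for intractability with respect to $n_2$ alone.

**Theorem 5.2** *Assume SETH. Let $0<\varepsilon<1$, let $\gamma\ge1$, and let $\varphi$ be any function. For rational inputs of length $\Lambda$, no deterministic algorithm decides local optimality of a feasible point of LBP in time*

$$\varphi(\sigma)\,(n_2+1)^{(1-\varepsilon)(\sigma+1)}\Lambda^\gamma,\qquad\text{and none does so in time}\qquad\varphi(n_2)\,(\sigma+2)^{(1-\varepsilon)n_2}\Lambda^\gamma .$$

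**Proof:** Fix an integer $q\ge4\gamma/\varepsilon$. Take a formula with $\nu$ variables and $\mu$ nonempty clauses. Split its variables into $q$ groups of nearly equal size. Let $U_j$ be the set of assignments to group $j$, and let $U$ be the disjoint union of these sets. Then $|U|=O(2^{\nu/q})$. Below, $\alpha$ ranges over $U$, $\Gamma$ over the clauses and $\lambda$ over the $2\nu$ literals.

*First reduction.* The leader has variables $x_\lambda$. The follower has variables $y_0$, $y_\alpha$ and $y_\Gamma$, and maximizes $\sum_\Gamma y_\Gamma$ subject to

$$\sum_{\Gamma\ni\lambda}y_\Gamma+\sum_{\alpha\text{ falsifies }\lambda}y_\alpha\le x_\lambda-1\quad\text{for all }\lambda,\qquad y_0\le1+\sum_{\alpha\in U_j}y_\alpha\quad\text{for all }j.$$

The leader maximizes $y_0-|U|\sum_\Gamma y_\Gamma$. Let $\bar z$ have $x=\mathbf 1$, $y_0=1$ and all other components zero. It is feasible with value $1$. Its parameters are $n_2=|U|+\mu+1$ and $\sigma=(2\nu+q)-(2\nu+1)=q-1$.

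Let $(\alpha_1,\dots,\alpha_q)$ be a satisfying assignment and let $t>0$. Set $y_0=1+t$, $y_{\alpha_j}=t$ and the other follower variables to zero. Set $x_\lambda=1+t$ for the false literals and $x_\lambda=1$ for the true ones. Every clause contains a true literal, so the follower's optimal value is zero. The point is thus feasible with value $1+t$, and it tends to $\bar z$ as $t\to0$. Hence $\bar z$ is not a local solution.

Conversely, a feasible point with value above $1$ has $t=y_0-1>|U|\sum_\Gamma y_\Gamma$. Choose $\alpha_j\in U_j$ with $y_{\alpha_j}\ge t/|U|$. Suppose that the combined assignment falsifies a clause $\Gamma$. Then $x_\lambda-1\ge t/|U|$ for all $\lambda\in\Gamma$. The follower could set $y_\Gamma=t/|U|$ and all its other variables to zero, exceeding its optimal value. So the assignment satisfies the formula.

*Second reduction.* The leader has variables $x_0$ and $x_\alpha$. The follower maximizes $-\sum_{j=1}^qy_j$ subject to

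$$x_\alpha\le y_j\ \ (\alpha\in U_j),\qquad\sum_{\alpha\in U_j}x_\alpha\le x_0,\qquad\sum_{\alpha\text{ satisfies }\Gamma}x_\alpha\ge x_0$$

for all $j$ and $\Gamma$. The leader maximizes $2\sum_jy_j-(2q-1)x_0$. The point $\bar z=0$ is feasible, with $n_2=q$ and $\sigma=m=|U|+q+\mu$.

A satisfying assignment gives the feasible ray $x_0=x_{\alpha_j}=y_j=t$, with the other $x_\alpha$ zero, along which the value is $t$. Conversely, consider a feasible point of positive value. Then $x_0>0$, and $y_j=x_{\alpha_j}$ for some $\alpha_j\in U_j$. These $q$ components sum to more than $(q-\frac12)x_0$, so the remaining $x_\alpha$ sum to less than $x_0/2$. Each clause must therefore be satisfied by some $\alpha_j$.

In both reductions, $\bar z$ is a local solution exactly when the formula is unsatisfiable. The instance has length $O^*(|U|^2)$ and can be written down in that time. Either of the stated running times would decide satisfiability in time

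$$O^*\big(2^{(1-\varepsilon+2\gamma/q)\nu}\big)\le O^*\big(2^{(1-\varepsilon/2)\nu}\big),$$

contradicting SETH. ∎

### 5.1 Numerical Example

For $N\ge3$, let the leader choose $x_0,\dots,x_N\ge0$ to maximize $f_1=3x_0-x_1-x_2-y$. The follower maximizes $y\ge0$ subject to

$$y\le x_i\le2\quad(i=1,\dots,N),\qquad x_0\le x_1,\qquad x_0\le x_2 .$$

Let $\bar z$ correspond to $x=\mathbf 1$ and $y=1$, where $f_1=0$. There are $N+2$ active constraints of rank $N+1$, so $\sigma=1$ and $\beta=3$. The dual face has $N$ vertices $s^1,\dots,s^N$, where $s^i$ puts unit weight on the constraint $y\le x_i$. Denote the slack of that constraint by $w_i$.

Procedure 1 may select $s^1$ for the empty set, $s^2$ for $\{w_1\}$ and $s^3$ for $\{w_1,w_2\}$. It then stops, whatever the value of $N$.

On $Z(s^1)$ we have $y=x_1$, and hence $f_1=3x_0-2x_1-x_2\le0$. So $(\bar z,s^1)$ is an equilibrium point, and by symmetry so is $(\bar z,s^2)$. A search of depth one, which is enough at nondegenerate points, would wrongly accept $\bar z$.

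The third vertex rejects it, because $s^3$ covers the direction that raises $x_0$, $x_1$ and $x_2$ together. Maximizing over $Z(s^3)$ gives $x_0=x_1=x_2=2$ and $y=x_3=0$, with value $2$. This is a global solution, since $f_1\le x_0-y\le2$ on $Z$.
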